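# LS SLOPES REWEIGHTED BY ROBUST DISTANCES FORGET THE INITIAL ESTIMATOR IN HIGH-DIMENSIONAL NORMAL SAMPLES

Claude

*Autonomous unpublished manuscript*

In fixed dimension, deleting observations by a fixed cut-off and applying least squares to the rest does not improve the rate of a slow initial estimator. We show that slopes escape this limitation when deletion is based on all $p$ variables and $p$ grows with $n$. Let the data be normal. If $p^2/n\to\infty$, then after any affine invariant deletion that keeps at least $p+\varepsilon n$ observations, each slope and its ordinary $t$ statistic have their classical limit laws. The initial estimator need not be consistent, and the condition on $p$ is sharp. If $p\to\infty$ and $p^2=O(n)$, the error of a suitably consistent initial estimator is passed on with a factor of order $p^{-1/2}$. Finally, for the minimum volume ellipsoid reweighted at a fixed level $\alpha\ge1/2$, the $t$ statistic is asymptotically normal with variance $1+c_\alpha(n/p^4)^{1/3}$, with $c_\alpha$ explicit, whenever $p\to\infty$ and $\limsup p/n<1$. This cube root start is therefore forgotten exactly when $p^4/n\to\infty$.

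*AMS subject classifications.* Primary 62G35; secondary 62J05, 62H12, 62E20.

*Key words and phrases.* Reweighted least squares, outlier deletion, minimum volume ellipsoid, increasing dimension, convergence rates.

## 1. Introduction

Let $z_1,\dots,z_n$ be i.i.d. in $\mathbb R^p$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$, and consider the linear regression of one variable on the others,

$$z_{ij}=\beta_{j0}+\sum_{k\ne j}\beta_{jk}z_{ik}+e_{ij},\qquad i=1,\dots,n. \tag{1.1}$$

With $K=\Sigma^{-1}$, the slopes are $\beta_{jk}=-K_{jk}/K_{jj}$. Put $\sigma_{jk}^2=(K_{jj}K_{kk}-K_{jk}^2)/K_{jj}^2$.

Suppose that only the observations in a set $S$ are retained, and let $\hat\Sigma_S$ be their covariance matrix, with divisor $|S|$. Substituting $\hat\Sigma_S$ for $\Sigma$ gives the least squares (LS) slope $\hat\beta_{jk}$ and an estimate $\hat\sigma_{jk}$. Dropping subscripts, define

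$$U=(|S|-p)^{1/2}\,\frac{\hat\beta-\beta}{\sigma},\qquad T=(|S|-p)^{1/2}\,\frac{\hat\beta-\beta}{\hat\sigma}. \tag{1.2}$$

Thus $T$ is the ordinary $t$ statistic, computed as if nothing had been deleted.

A familiar way to seek both high breakdown and high efficiency is to let a robust initial estimator choose $S$. He and Portnoy (1992) showed that, with a fixed cut-off on the residuals, an initial estimator slower than $n^{-1/2}$ hands its rate on to the LS fit. Lopuhaä (1999) proved the same for a fixed cut-off on robust Mahalanobis distances. In particular, reweighting the minimum volume ellipsoid (MVE) of Rousseeuw (1985) preserves its breakdown point [Lopuhaä and Rousseeuw (1991)], but also its rate $n^{-1/3}$ [Davies (1992)].

Later remedies change the procedure. Gervini and Yohai (2002) and Gervini (2003) use adaptive cut-offs, which delete a vanishing fraction of the data at the model. Chen and Bien (2020) correct the tests for particular deletion rules.

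Here we leave the procedure alone and let $p$ grow. A heuristic calculation shows why this matters. Let $z\sim N(0,I)$, and suppose that the initial estimator errs only in the slope linking the first two variables, by a small amount $b$. The squared distance is then about $\|z\|^2-2bz^{(1)}z^{(2)}$, and its standard deviation is about $(2p)^{1/2}$. Let the cut-off retain a fraction $\alpha$, and let $\varphi$ and $t_\alpha$ be the standard normal density and $\alpha$-quantile. Given the two variables, the error changes the chance of retention by about $(2/p)^{1/2}\varphi(t_\alpha)bz^{(1)}z^{(2)}$. The slope among the retained points is therefore about $\nu_pb$, where

$$\nu_p=\frac{\varphi(t_\alpha)}{\alpha}\Big(\frac2p\Big)^{1/2}. \tag{1.3}$$

This calculation ignores the main difficulty, which is that a real initial estimator has fitted about $p^2/2$ parameters to the same observations.

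Section 2 treats arbitrary selection. Call a rule for choosing $S$ *affine invariant* if $S$ is unchanged when a nonsingular affine map of $\mathbb R^p$ is applied to all the $z_i$. Independent randomization is allowed. Reweighting by distances from any affine equivariant estimator of location and scatter is such a rule, however often it is iterated.

For normal data and any such rule with $|S|\ge p+\varepsilon n$, Theorem 1 shows that $(U,T)$ is within $O(n^{1/2}/p)$ of its classical law in bounded Lipschitz distance. The resulting condition $p^2/n\to\infty$ cannot be weakened. For a class of nonnormal laws with well-conditioned $\Sigma$, the same bound holds on average over the slopes, simultaneously for all such sets $S$ and without any invariance.

Section 3 treats normal data with $p\to\infty$ and $p^2=O(n)$. Under a consistency condition, Theorem 2 shows that the initial error is indeed multiplied by (1.3).

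Section 4 treats the reweighted MVE with fixed $\alpha\in[1/2,1)$. For normal data with $p\to\infty$ and $\limsup p/n<1$, Theorem 3 gives

$$T\Big/\Big\{1+\frac{3\varphi(t_\alpha)^2}{\alpha}\Big(\frac{n}{p^4}\Big)^{1/3}\Big\}^{1/2}\ \to_d\ N(0,1), \tag{1.4}$$

and the same for $U$.

Several earlier ideas are related to these results or used in the proofs. Rocke (1996) and Croux and Haesbroeck (1999) studied how the fixed-$p$ asymptotics of root-$n$ robust estimators change with $p$. Azar, Feldman and Nadler (2025) bound the worst effect of removals on LS, also in growing dimension. Paying for selection by counting its possible outcomes is familiar from adaptive data analysis [Dwork et al. (2015)], and our use of concentration follows Guionnet and Zeitouni (2000).

Section 4 builds on the cube root theory of Kim and Pollard (1990). Rates in growing dimension were obtained for the maximum score estimator by Mukherjee, Banerjee and Ritov (2021). The constant in (1.4) comes from a spin glass formula of Chen and Sen (2017). Gaussian fields of the type that arises were analyzed with replicas by Fyodorov and Sommers (2007).

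REMARKS. (1) Invariance here involves the response together with the regressors. Deletion by least median of squares residuals does not have this property, so there is no conflict with He and Portnoy (1992). Nothing is claimed for the intercept, or about the bias caused by outliers that survive deletion.

(2) He and Portnoy (1992) suggested that the inherited rate may become visible only in large samples. For the MVE, (1.4) quantifies this. At the customary $\alpha=0.975$ the coefficient is about $0.0105$, so the formula gives a variance inflation of 10% at about $n=860p^4$. This is a first order statement as $p\to\infty$, and it may be inaccurate for small $p$.

## 2. The result for arbitrary deletion

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $H_0=H-(\operatorname{tr}H/p)I$. Positive constants $c,C$ may change from line to line. Standard concentration, comparison and entropy inequalities are used as in Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

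From now on, $z_i$ denotes the standardized observation $\Sigma^{-1/2}(z_i-\mu)$, and $M=\hat\Sigma_S^{-1}$ is computed from the standardized data. The slopes keep their original meaning. Let $u_j$ be the $j$th column of $\Sigma^{-1/2}$, scaled to unit length, and let $r_{jk}=u_j'u_k$. The vectors $u=u_j$ and $v=-(u_k-r_{jk}u_j)/(1-r_{jk}^2)^{1/2}$ are orthonormal, and substitution in (1.2) gives

$$\frac{\hat\beta-\beta}{\sigma}=\frac{u'Mv}{u'Mu},\qquad T=\frac{(|S|-p)^{1/2}\,u'Mv}{\{(u'Mu)(v'Mv)-(u'Mv)^2\}^{1/2}}. \tag{2.1}$$

CONDITION D. For some constant $B$, the law of $z_1$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f^2)\le2B\,E\|\nabla f\|^2$, each $a'z_1$ with $\|a\|=1$ has a density bounded by $B$, and $\Sigma$ has condition number at most $B$.

LEMMA 2.1. *Assume the first two parts of Condition D, and fix $\varepsilon\in(0,1)$. With probability at least $1-Ce^{-n}$, every $S$ with $|S|\ge p+\varepsilon n$ satisfies $cI\le\hat\Sigma_S\le CI$.*

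PROOF. The $z_i$ are sub-Gaussian, so the data matrix has operator norm at most $Cn^{1/2}$, except with probability $2e^{-n}$. This gives the upper bound. It also bounds the mean $\bar z_S$ of each such subset.

Let $h=|S|$, and suppose $a'\hat\Sigma_Sa\le r^2<1$ for a unit vector $a$. Approximate $(a,a'\bar z_S)$ by a point $(\tilde a,\tilde b)$ of a fixed $r$-net with at most $(C/r)^{p+1}$ points. Then $\sum_{i\in S}(\tilde a'z_i-\tilde b)^2\le Chr^2$. For fixed $S$ and $(\tilde a,\tilde b)$, the density bound and the volume of a ball in $\mathbb R^h$ show that this has probability at most $(Cr)^h$. The union over sets and net points has probability at most $C^nr^{\varepsilon n-1}$. Now take $r$ small. □

LEMMA 2.2. *Let $p\to\infty$, and let $H$ be a random symmetric matrix whose law is invariant under orthogonal conjugation. On $\{H_0\neq0\}$ put $Q=p\,u'Hv/\|H_0\|$. Then $Q$ and $1/Q$ are $O_p(1)$, and $u'H_0u=O_p(\|H_0\|/p)$. If $\|H_0\|_{op}/\|H_0\|\to_p0$, then $Q\to_dN(0,1)$.*

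PROOF. By invariance we may take $(u,v)$ to be a uniformly distributed orthonormal pair independent of $H$. Then

$$u'Hv=p^{-1/2}\,\|Hu-(u'Hu)u\|\,Z_p, \tag{2.2}$$

where $Z_p$ is independent of $(H,u)$ and $Z_p\to_dN(0,1)$. Condition on $H$, and assume without loss that $H=H_0$ and $\|H\|=1$. Then $E(u'Hu)^2\le2/p^2$. Also $p\|Hu\|^2=(1+o_p(1))\sum\lambda_l^2g_l^2$, where the $\lambda_l$ are the eigenvalues and the $g_l$ are independent standard normal variables. The sum has mean 1 and variance at most $2\|H\|_{op}^2$. Its Laplace transform is at most $(1+2s)^{-1/2}$, so it is bounded away from zero in probability. □

Fix a 1-Lipschitz function $g:\mathbb R^2\to[-1,1]$. Let $F(S)$ be the average of $g(U_{jk},T_{jk})$ over the $p(p-1)$ pairs $j\ne k$. Let $m_h=EF(\{1,\dots,h\})$, the value appropriate to $h$ observations chosen in advance.

THEOREM 1. *Fix $\varepsilon\in(0,1)$.*

(a) *Under Condition D there is $C=C(B,\varepsilon)$ such that, with probability at least $1-Ce^{-n}$,*

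$$\max_{S:\,|S|\ge p+\varepsilon n}|F(S)-m_{|S|}|\le Cn^{1/2}/p.$$

(b) *Let the data be normal, with any $\mu$ and nonsingular $\Sigma$. For every affine invariant rule with $|S|\ge p+\varepsilon n$, and for every slope,*

$$|Eg(U,T)-Em_{|S|}|\le C(\varepsilon)\,n^{1/2}/p.$$

*In particular, if $p^2/n\to\infty$, then $(U,T)\to_d(Z,Z)$ with $Z\sim N(0,1)$.*

(c) *Let the data be normal, with $p\to\infty$ and $p^2=O(n)$. For each $\alpha\in(0,1)$ there is an affine invariant rule with $|S|=\lceil\alpha n\rceil$ for which no subsequence of $T$ converges to $N(0,1)$.*

PROOF. (a) The matrix $(r_{jk})$ has eigenvalues in $[1/B,B]$. Hence $1-r_{jk}^2\ge1/B$ and $\sum_kr_{jk}^2\le B^2$. Also $\sum_{j,k}(u_j'Hu_k)^2\le B^2\|H\|^2$ for symmetric $H$. Expanding $v$ in terms of $u_j$ and $u_k$ and averaging over pairs, we obtain

$$\operatorname{ave}(u'Hv)^2\le C\|H\|^2/p^2,\qquad\operatorname{ave}\{(u'Hu)^2+(v'Hv)^2\}\le C\|H\|^2/p. \tag{2.3}$$

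Suppose that $M$ and $M+H$ have eigenvalues in a fixed compact subset of $(0,\infty)$. By (2.1), their values of $(U,T)$ differ by at most

$$Cn^{1/2}\big\{|u'Hv|+|u'Mv|\,(|u'Hu|+|v'Hv|)\big\}.$$

Apply (2.3) to $H$ and to $M$, noting that $\|M\|^2\le Cp$. By Cauchy–Schwarz, the two values of $F$ differ by at most $Cn^{1/2}\|H\|/p$.

Now let $\mathcal G_h$ be the set of $h\times p$ data matrices satisfying the eigenvalue bounds of Lemma 2.1. After centering, these matrices have operator norm at most $Ch^{1/2}$. So $\hat\Sigma_S$, and therefore $M$, is $Ch^{-1/2}$-Lipschitz on $\mathcal G_h$. It follows that $F$ is $(C/p)$-Lipschitz there.

Extend $F$ from $\mathcal G_h$ to a function $\tilde F$ on all data matrices, with the same Lipschitz constant and with values in $[-1,1]$. The logarithmic Sobolev inequality tensorizes, so for each fixed $S$,

$$\mathbb P\{|\tilde F-E\tilde F|>x\}\le2\exp(-cp^2x^2).$$

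Take $x$ to be a large multiple of $n^{1/2}/p$ and sum over at most $2^n$ sets. By Lemma 2.1, $\tilde F=F$ for all the sets concerned, except with probability $Ce^{-n}$. For the same reason $|E\tilde F-m_h|\le Ce^{-n}$. This proves (a).

(b) Standardizing or rotating the data leaves $S$ unchanged. By (2.1), the law of $(|S|,U,T)$ is therefore the same for all $\Sigma$ and all $(j,k)$. So we may take $\Sigma=I$, and then $Eg(U,T)=EF(S)$. Now apply (a). For a fixed set of size $h$, $T$ has the $t_{h-p}$ law and $\hat\sigma/\sigma\to_p1$ as $h-p\to\infty$. This gives the last assertion.

(c) Keep the $h=\lceil\alpha n\rceil$ observations nearest to the hyperplane $\{a'z=b\}$, $\|a\|=1$, through $z_1,\dots,z_p$. This rule is affine invariant. The vector $a$ is independent of the mean of these $p$ points, so $b=O_p(p^{-1/2})$. Thus $a'\hat\Sigma_Sa$ tends to a truncated normal variance $\tau<1$, and the largest eigenvalue $\lambda_1$ of $M$ is at least $1/\tau-o_p(1)$.

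The other $h-p$ retained points have independent standard normal projections on $a^\perp$, and the first $p$ points contribute $O_p(p/n)$ in operator norm. By interlacing, all but two eigenvalues of $M$ are uniformly $1+o_p(1)$. Together with Lemma 2.1 this gives $\|M-I\|^2=o_p(p)$.

Take $(u,v)$ random as in Lemma 2.2. Then $u'Mu$ and $v'Mv$ tend to 1, and $u'Mv$ tends to 0. By (2.2), $T=(1+o_p(1))VZ_p$, where

$$V=(h/p)^{1/2}\|Mu-(u'Mu)u\|\ \ge\ (h/p^2)^{1/2}(\lambda_1-u'Mu)\,|p^{1/2}a_1'u|$$

and $a_1$ is a leading unit eigenvector of $M$. Hence $\liminf\mathbb P\{V>2\}>0$. By uniqueness of Laplace transforms, a normal scale mixture is standard normal only if its scale equals 1 almost surely. The assertion follows. □

REMARK. Part (a) allows $S$ to depend on anything. It therefore applies when arbitrary outliers are appended to the sample, provided that the cleaning removes them all and keeps at least $p+\varepsilon n$ good observations.

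## 3. The expansion for a consistent initial estimator

For $p^2=O(n)$, Theorem 1(c) shows that some assumption on the initial estimator is necessary. We use the following conditions.

CONDITION N. The data are normal, $p\to\infty$, and $\eta\equiv p/n^{1/2}$ is bounded.

CONDITION I. The pair $(m,V)$ is an affine equivariant estimator of location and positive definite scatter. The set $S$ consists of the observations for which $(z_i-m)'V^{-1}(z_i-m)$ does not exceed an affine invariant cut-off, and $|S|/n\to_p\alpha\in(0,1)$. In standardized coordinates, with $A=pV^{-1}/\operatorname{tr}V^{-1}$,

$$\theta\equiv p^{-1/2}\|A-I\|\to_p0,\qquad\|Am\|^2/p=o_p(\theta+\eta).$$

Let $P$ be the standard normal law on $\mathbb R^p$ and $P_n$ the empirical law. For $w=(\Delta,b)$, with $\Delta$ symmetric and traceless and $b\in\mathbb R^p$, put $\|w\|^2=\|\Delta\|^2+\|b\|^2$ and

$$q(z)=\frac{\|z\|^2-p}{\sqrt{2p}},\qquad\ell_w(z)=\frac{z'\Delta z}{\sqrt2}+b'z,\qquad\mathcal E(w,t)=\{q+\ell_w\le t\}.$$

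Then $P\ell_w^2=\|w\|^2$ and $(P|\ell_w|^k)^{1/k}\le Ck\|w\|$. An ellipsoid with center $m$ and matrix $A$, where $\operatorname{tr}A=p$, equals $\mathcal E(w,t)$ for some $t$, with

$$\Delta=p^{-1/2}(A-I),\qquad b=-(2/p)^{1/2}Am. \tag{3.1}$$

LEMMA 3.1. *As $p\to\infty$, the following hold uniformly for $\|w\|,\|\tilde w\|\le1/4$ and for $t,\tilde t$ in a bounded interval.*

(a) *The density of $q+\ell_w$ is bounded. The density $f_p$ of $q$ has bounded derivative and converges uniformly to $\varphi$.*

(b) $P\mathcal E(w,t)=P\mathcal E(0,t)+O(\|w\|^2)$.

(c) $P[1_{\mathcal E(w,t)}(zz')_0]=-\{\sqrt2\varphi(t)+o(1)\}\Delta+O(\|w\|^2)$, *and* $P[1_{\mathcal E(w,t)}z]=O(\|w\|)$.

(d) *With $z(t)$ uniform on the sphere $\{q=t\}$,*

$$P\{\mathcal E(w,t)\,\triangle\,\mathcal E(\tilde w,\tilde t)\}=f_p(t)\,E|t-\tilde t-\ell_{w-\tilde w}(z(t))|+O(\|w\|^2+\|\tilde w\|^2+|t-\tilde t|^2).$$

PROOF. At least $3p/4$ eigenvalues of $I+p^{1/2}\Delta$ are at least $1/2$. After diagonalization, the characteristic function of $q+\ell_w$ is seen to have modulus at most $(1+s^2/2p)^{-3p/16}$. Fourier inversion gives (a).

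Write $z=z(s)=(1+s\sqrt{2/p})^{1/2}y$, where $s=q(z)$, and $y$ is independent of $s$ and uniform on the sphere of radius $p^{1/2}$. The variable $N=|y'\Delta y|+|b'y|$ has $k$th moment $O(\|w\|^k)$ for each fixed $k$. We have $|\ell_w(z(s))|\le N(1+|s|)$. On $|s-t|\le1$, the derivative of $\ell_w(z(s))$ is at most $N$ in absolute value.

Consequently, if $N$ is below a small constant $c$, then $z(s)\in\mathcal E(w,t)$ exactly when

$$s\le s^*(y)=t-\ell_w(z(t))+O(N^2).$$

The event $N>c$ has probability $O(\|w\|^4)$, so it contributes $O(\|w\|^2)$ to each quantity in the lemma. On its complement, integrate over $s$ up to $s^*(y)$ and expand to first order about $t$. This gives (d) and the second part of (c). It gives (b) because $E\ell_w(z(t))=0$.

For the first part of (c), test against a traceless symmetric $H$ with $\|H\|=1$. The ball $\mathcal E(0,t)$ contributes zero. The first order term is evaluated from $E(y'Hy)(b'y)=0$ and $E(y'Hy)(y'\Delta y)=2p\operatorname{tr}(H\Delta)/(p+2)$. □

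LEMMA 3.2. *Let $\Psi(z)=(zz'-I,z)$. Under Condition N, with probability tending to one, for all $\kappa\in(0,1]$ and all $\epsilon\in\{0,1,-1\}^n$ having at most $\kappa n$ nonzero entries,*

$$\Big\|n^{-1}\sum\epsilon_i\Psi(z_i)\Big\|\le C\{\eta\kappa^{1/2}+\kappa\log(e/\kappa)\}. \tag{3.2}$$

*On this event, for all symmetric $H$ and all $b$,*

$$P_n|z'Hz-\operatorname{tr}H+b'z|\le C(\|H\|+\|b\|). \tag{3.3}$$

PROOF. Fix $\epsilon$ with $k$ nonzero entries, and let $Y=\|\sum\epsilon_i\Psi(z_i)\|$. Then $EY\le Cpk^{1/2}$. The gradient of $Y$ has norm at most $k^{1/2}$ plus twice the operator norm of the relevant $k\times p$ data matrix. For Gaussian inputs and $r\ge2$ we have $\|Y-EY\|_{L^r}\le Cr^{1/2}\|\nabla Y\|_{L^r}$ [Pisier (1986)]. For $r\ge k$ the right side is at most $C(p+r)$.

Take $r=2k\log(2en/k)$. By Markov's inequality, $Y\le C(pk^{1/2}+r)$ except with probability $e^{-r}$. There are at most $e^{r/2}$ choices of $\epsilon$, and $\sum_{k\le n}(2en/k)^{-k}\to0$. This proves (3.2). For (3.3), let $\epsilon_i$ be the sign of the $i$th summand. □

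LEMMA 3.3. *Let $\Psi_0(z)=((zz')_0,z)$ and $r_n\to0$. Under Condition N, uniformly for $\|w\|\le r_n$ and $|t-t_\alpha|\le r_n$,*

$$\big\|(P_n-P)\big[(1_{\mathcal E(w,t)}-1_{\mathcal E(0,t_\alpha)})\Psi_0\big]\big\|=o_p(\eta+\|w\|^2).$$

PROOF. By passing to subsequences, it suffices to treat two cases.

(i) Suppose $\eta$ is bounded away from zero. A point in the symmetric difference has $|\ell_w|>r_n^{1/2}$ or $|q-t_\alpha|\le2r_n^{1/2}$. By (3.3), there are uniformly $o_p(n)$ such observations. The empirical term is then $o_p(1)$ by (3.2), and the population term is $o(1)$ by Lemma 3.1(c).

(ii) Suppose $\eta\to0$, and put $L=\log(1/\eta)$. Given the lengths $\|z_i\|$, the vectors $\Psi_0(z_i)$ are independent and centered. Order them by length and apply Doob's inequality. This shows that replacing $\mathcal E(0,t_\alpha)$ by $\mathcal E(0,t)$ costs $O_p(\eta r_n^{1/2})$, uniformly in $t$.

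Take an $\eta^4$-net for $(w,t)$ and a $1/2$-net of unit vectors $a$ in the space containing $\Psi_0$. Their product has at most $\exp(Cp^2L)$ points. By Cauchy–Schwarz and Lemma 3.1(d), the $k$th absolute moment of $(1_{\mathcal E(w,t)}-1_{\mathcal E(0,t)})\langle a,\Psi_0\rangle$ is at most $k!\,C^k\|w\|^{1/2}$. By Bernstein's inequality, with probability tending to one, the norm at every net point is at most

$$C(\|w\|^{1/4}\eta L^{1/2}+\eta^2L).$$

This is $o(\eta)$ when $\|w\|\le L^{-3}$, and $o(\|w\|^2)$ otherwise.

Finally, let $(\tilde w,\tilde t)$ be the net point nearest to $(w,t)$. A point of $\mathcal E(w,t)\triangle\mathcal E(\tilde w,\tilde t)$ has $|\ell_{w-\tilde w}|>\eta^2$ or $|q+\ell_{\tilde w}-\tilde t|\le2\eta^2$. Both events have $P$-measure $O(\eta^2)$. Their $P_n$-measures are uniformly at most $C\eta^2L$, by (3.3) for the first and by Bernstein's inequality over the net for the second. The same bounds hold for the corresponding balls. By (3.2) and Hölder's inequality, moving to the net therefore costs at most $C(\eta^2L^2+\eta^{3/2})=o(\eta)$. □

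Let $\hat\beta^{(0)}$ be the slope obtained by substituting $V$ for $\Sigma$. Let $\tilde\beta$ be the LS slope from the observations with $q(z_i)\le t_\alpha$, that is, from those selected by the true distances.

THEOREM 2. *Under Conditions N and I, with $\nu_p$ given by* (1.3),

$$\hat\beta-\beta=(\tilde\beta-\beta)+(1+o_p(1))\,\nu_p\,(\hat\beta^{(0)}-\beta)+o_p(\sigma n^{-1/2}).$$

*Moreover, $(\alpha n)^{1/2}(\tilde\beta-\beta)/\sigma\to_dN(0,1)$ and $\hat\sigma/\sigma\to_p1$.*

PROOF. Define

$$G=P_n[1_{\{q\le t_\alpha\}}(zz')_0].$$

The usual bound for sub-Gaussian covariance matrices gives $\|G\|_{op}=O_p((p/n)^{1/2})$. In the double sum for $\|G\|^2$, the diagonal terms add to $(\alpha+o_p(1))\eta^2$. The other terms have a sum with mean zero and variance $O(p^2/n^2)$. Hence

$$\|G\|^2=(\alpha+o_p(1))\eta^2,\qquad\|G\|_{op}=o_p(\eta). \tag{3.4}$$

The retained region is $\mathcal E(w,t)$ with $w$ given by (3.1), so $\|w\|^2=o_p(\theta+\eta)$. By (3.3) and $|S|/n\to_p\alpha$, we have $t\to_pt_\alpha$. Lemmas 3.1 and 3.3 now give $\|\bar z_S\|^2=o_p(\theta+\eta)$ and

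$$\hat\Sigma_S=sI+\alpha^{-1}\{G-\sqrt2\varphi(t_\alpha)\Delta\}+o_p(\theta+\eta).$$

Here $s\to_p1$ is a scalar, and the remainder is measured in Frobenius norm. Since $\|\hat\Sigma_S-sI\|_{op}\to_p0$, inversion gives

$$M_0=-\alpha^{-1}\{G-\sqrt2\varphi(t_\alpha)\Delta\}+o_p(\theta+\eta),\qquad\|M-I\|_{op}\to_p0.$$

A rotation of the data conjugates each of these matrices, so Lemma 2.2 applies to each term and to the remainder. By (2.1), $\hat\sigma/\sigma\to_p1$ and

$$(\hat\beta-\beta)/\sigma=-\alpha^{-1}u'\{G-\sqrt2\varphi(t_\alpha)\Delta\}v+o_p(n^{-1/2}+\theta/p). \tag{3.5}$$

The same argument with $w=0$ gives the expansion of $\tilde\beta$. Its normal limit follows from (3.4) and Lemma 2.2. That lemma also gives $\theta/p=O_p(|u'\Delta v|)$ and

$$(\hat\beta^{(0)}-\beta)/\sigma=u'Av/u'Au=(1+o_p(1))\,p^{1/2}u'\Delta v.$$

Substitution in (3.5) completes the proof. □

REMARK. Under these conditions, an initial slope whose standardized error has exact order $n^{-\gamma}$ leaves no first order trace if and only if $p/n^{1-2\gamma}\to\infty$.

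## 4. The result for the minimum volume ellipsoid

We now specify the initial estimator.

CONDITION M. The MVE is an ellipsoid of least volume covering at least $h_0=\lfloor(n+p+1)/2\rfloor$ observations, with ties broken by the indices covered. For a fixed $\alpha\in[1/2,1)$, it is enlarged about its center by the factor $(\chi^2_{p,\alpha}/\chi^2_{p,1/2})^{1/2}$, where $\chi^2_{p,\alpha}$ is the $\alpha$-quantile of $\chi_p^2$. The set $S$ consists of the observations then covered.

To apply Theorem 2 we need the size of the MVE error and its relation to $G$. The lemmas assume Condition N, and their random inequalities hold with probability tending to one.

Write the MVE as $\mathcal E(\hat w,\hat t)$, with $\hat w=(\hat\Delta,\hat b)$. Let $t_*$ be the $h_0$th smallest value of $q(z_i)$, and define $t_n$ by $P\{q\le t_n\}=h_0/n$. Then $t_n\to0$ and $t_*-t_n=O_p(n^{-1/2})$.

Any ellipsoid $\mathcal E(w,t)$ can also be written as $\{(z-m)'\bar A(z-m)\le\rho\}$ with $\det\bar A=1$. Its volume is an increasing function of $\rho$. With $\Lambda=\operatorname{tr}\bar A-p\ge0$, we have $A=\bar A/(1+\Lambda/p)$ and

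$$\rho=(p+\sqrt{2p}\,t)(1+\Lambda/p)+m'\bar Am. \tag{4.1}$$

LEMMA 4.1. *The MVE satisfies $m'\bar Am\le Cp^{1/2}$, $\|\hat w\|\le Cp^{-1/24}$ and $\hat t\to_p0$. Furthermore, $d\equiv t_*-\hat t\ge0$ and*

$$\|\hat w\|^2\le C(dp^{-1/2}+d^2). \tag{4.2}$$

PROOF. (i) Comparison with a ball gives $\rho\le p+\sqrt{2p}\,t_*$. In terms of the eigenvalues $\lambda$ of $\bar A$, we have $\Lambda=\sum(\lambda-1-\log\lambda)$, and each summand is at least $(\lambda-1)^2/\{2\max(1,\lambda)\}$.

For $L\ge2$, split $\bar A-I$ into its spectral parts $A_1$ and $A_2$, corresponding to $\lambda\le L$ and $\lambda>L$. Then

$$\|A_1\|^2\le2L\Lambda,\qquad\operatorname{tr}A_1=\sum_{\lambda\le L}(\lambda-1-\log\lambda)-\sum_{\lambda>L}\log\lambda. \tag{4.3}$$

Let $\bar z$ and $\hat\Sigma$ be the mean and covariance of the points covered by the MVE. By Lemmas 2.1 and 3.2, $\hat\Sigma\ge cI$ and $\|\hat\Sigma-I\|+\|\bar z\|\le C$. Averaging the defining inequality over these points gives

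$$\rho-(\bar z-m)'\bar A(\bar z-m)\ge\operatorname{tr}(\bar A\hat\Sigma)\ge p-Cp^{1/2}-C\|A_1\|+\operatorname{tr}A_1+c\operatorname{tr}A_2.$$

For a large constant $L$, (4.3) gives $\operatorname{tr}A_1+c\operatorname{tr}A_2\ge c\Lambda/2$. Hence $\Lambda$ and $(\bar z-m)'\bar A(\bar z-m)$ are at most $Cp^{1/2}$. Since $\lambda_{\max}\le C(1+\Lambda)$, we conclude that

$$J\equiv(\Lambda+m'\bar Am)/p^{1/2}\le C.$$

By (3.1) and (4.1),

$$\|\hat w\|^2\le2\lambda_{\max}Jp^{-1/2},\qquad d\ge cJ. \tag{4.4}$$

These inequalities imply (4.2).

(ii) Next we improve the bound on $\lambda_{\max}$. Take $L=p^{1/6}$ and $s=p^{-1/12}$. We have

$$(z-m)'\bar A(z-m)\ge\|z\|^2+(z-m)'A_2(z-m)+\operatorname{tr}A_1+r(z),$$

where $r(z)=z'A_1z-\operatorname{tr}A_1-2m'(I+A_1)z$. Since $\|(I+A_1)m\|^2\le Lm'\bar Am$, (3.3) gives $P_n|r|\le Cp^{1/3}$. By (4.3), $\operatorname{tr}A_1\ge-Cp^{1/3}\log p$. Markov's inequality now shows that at least $h_0-Csn$ observations satisfy

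$$q(z)+(z-m)'A_2(z-m)/\sqrt{2p}\le t_*+s.$$

Only $h_0+O(sn)$ observations have $q\le t_*+s$. So, for a large constant $C_1$, at least half of the observations in the shell $\{t_*-C_1s\le q\le t_*\}$ satisfy the last display. If $\lambda_{\max}>L$, these observations lie in a slab of width $x=C(sp^{1/2}/\lambda_{\max})^{1/2}$.

The $P$-measure of such a slab, given the shell, is at most $Cx$. Intersections of slabs with centered shells have VC dimension $O(p)$, so their empirical measures are uniformly accurate to $O_p((p/n)^{1/2})=o_p(s)$. Therefore $x\ge c$.

In either case $\lambda_{\max}\le Cp^{5/12}$, and (4.4) gives the bound on $\|\hat w\|$. Finally, $P_n|\ell_{\hat w}|\to_p0$ and the MVE covers half of the sample, so $\hat t\ge-o_p(1)$. Together with $\hat t\le t_*$, this gives $\hat t\to_p0$. □

Put $\delta=(p/n)^{1/3}$ and $e_n=\eta\delta^{1/2}=p^{1/2}\delta^2$, and define

$$W(w,t)=(P_n-P)\big(1_{\mathcal E(w,t_n+t)}-1_{\mathcal E(0,t_n)}\big).$$

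LEMMA 4.2. *If $p^4/n\to\infty$, then $\|\hat w\|=o_p(\eta)$. If $p^4=O(n)$, then $\|\hat w\|\le C\delta$ and $\hat t-t_n=o_p(\delta)$.*

PROOF. (i) We first bound the oscillation of $W$ on the ball of radius $r$, where $\delta\le r\le1/4$. Consider two indices in this ball at distance $x$. By Lemma 3.1(d), the symmetric difference of their sets has measure at most $C(x+r^2)$. By Lemma 3.1(a) and a third moment bound, its measure is also at most $C\inf_{s>0}\{s+(x/s)^3\}\le Cx^{3/4}$. Using the first bound for $x\ge r^2$ and the second otherwise, we get $C(xr)^{1/2}$.

Take nets of mesh $2^{-l}r$, with at most $\exp\{Cp^2(l+1)\}$ points, down to mesh $n^{-3}$. Let $a\ge1$. By Bernstein's inequality, outside an event of probability $Ce^{-ap^2}$, the increments between neighboring points at every level $l$ are at most

$$C\eta\,r^{1/2}2^{-l/4}(a+l)^{1/2}+C\eta^2(a+l).$$

We may assume that $\max\|z_i\|^2\le n$. An observation that distinguishes an index from its nearest point $(\tilde w,\tilde t)$ in the last net then satisfies $|q+\ell_{\tilde w}-t_n-\tilde t|\le3n^{-2}$. By Bernstein's inequality again, all these sets have $P_n$-measure at most $C\eta^2(a+\log n)$. Summing over levels, for indices at distance at most $\varepsilon r$ with $\varepsilon\le1$ we obtain

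$$|W(w,t)-W(\tilde w,\tilde t)|\le C\eta(ar)^{1/2}\varepsilon^{1/5}+C\eta^2(a+\log n)\log n. \tag{4.5}$$

Use this with $r=2^k\delta$ and $a=k+1$, for $k\ge0$. Simultaneously for $\delta\le r\le1/8$, the supremum of $|W|$ on the ball of radius $r$ is at most

$$\omega(r)=C\eta\{r\log(er/\delta)\}^{1/2}+C\eta^2\log^2n.$$

(ii) Take $r=\delta+\|\hat w\|+d$. Since $P_n\mathcal E(\hat w,\hat t)\ge P_n\mathcal E(0,t_*)$, Lemma 3.1(b) gives $cd\le C\|\hat w\|^2+2\omega(r)$. By (4.2) and $d\to_p0$, the first term on the right can be absorbed, so $d\le C\omega(r)$. Using (4.2) again,

$$\min(p^{1/2}r^2,r)\le C(d+e_n)\le C\omega(r).$$

Solving this inequality gives

$$r\le C(\delta+\eta p^{-1/4}\log n+\eta^2\log^2n).$$

Note that $\delta/\eta=(n/p^4)^{1/6}$. If $p^4/n\to\infty$ and $p\le n^{0.49}$, the bound on $r$ is $o(\eta)$. If $p>n^{0.49}$, the bound $Cp^{-1/24}$ of Lemma 4.1 is already $o(\eta)$. If $p^4=O(n)$, then $r\le C\delta$ and $d\le Ce_n=o(\delta)$. □

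The next lemma uses Theorem 1 of Chen and Sen (2017), in the following form. Let $\zeta$ be a polynomial with nonnegative coefficients and $\zeta(0)=0$. Consider a centered Gaussian process on the unit sphere of $\mathbb R^D$ with covariance $\zeta(x'y)$. As $D\to\infty$, its expected maximum divided by $D^{1/2}$ converges to

$$\inf_f\ \frac12\Big\{\zeta'(0)f(0)+\int_0^1\big(\zeta''f+1/f\big)\Big\}, \tag{4.6}$$

where $f$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$. In their notation $f(s)=L-\int_0^s\alpha$. By rotation invariance and the law of large numbers, the linear term of $\zeta$ is equivalent to their external field.

LEMMA 4.3. *Let $\mathbb B$ be Lévy's Brownian motion on $\mathbb R^D$, so that $E\{\mathbb B(x)-\mathbb B(y)\}^2=\|x-y\|$. As $D\to\infty$,*

$$D^{-1/2}E\max_{\|x\|=r}\mathbb B(x)\to\gamma_*r^{1/2},\qquad\gamma_*=(27/2)^{1/4}.$$

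PROOF. By scaling, take $r=1$. On the sphere, $\mathbb B$ has the same increments as the process with covariance function $\zeta(s)=(1-\sqrt{1-s})/\sqrt2$. This power series has nonnegative coefficients. Let $\zeta_N$ be its truncation at degree $N$. The increments of the omitted process have variance at most $\min\{\|x-y\|,\,4(\zeta-\zeta_N)(1)\}$. By Dudley's bound, its expected maximum divided by $D^{1/2}$ tends to zero as $N\to\infty$, uniformly in $D$. It remains to find the limit of (4.6) for $\zeta_N$.

Put $s_0=2/3$. The convex function $\zeta'$ satisfies $\zeta'(s)\ge s\zeta''(s_0)$, with equality at $s_0$. Insert the concave function $f(s)=\zeta''(s\vee s_0)^{-1/2}+\varepsilon$ in (4.6), and let $\varepsilon\to0$. For every $N$ this gives the upper bound

$$s_0\,\zeta''(s_0)^{1/2}+\int_{s_0}^1(\zeta'')^{1/2}=(27/2)^{1/4}.$$

Conversely, let $a_N=\inf_{0<s\le s_0}\zeta_N'(s)/s$, which tends to $\zeta''(s_0)$. A positive nonincreasing $f$ is a mixture of indicators of intervals starting at zero. Hence

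$$\zeta_N'(0)f(0)+\int_0^{s_0}\zeta_N''f\ge a_N\int_0^{s_0}f.$$

By the inequality of arithmetic and geometric means, (4.6) is at least $s_0a_N^{1/2}+\int_{s_0}^1(\zeta_N'')^{1/2}$. This has the same limit. □

LEMMA 4.4. *If $p^4=O(n)$, then*

$$\|\hat\Delta\|^2/\delta^2\to_p3/2,\qquad\|\hat\Delta\|_{op}=o_p(\delta),\qquad\operatorname{tr}(G\hat\Delta)=o_p(\eta\delta).$$

PROOF. (i) *Reduction to a maximization.* Choose $R\ge2$ so that $\hat\xi=\hat w/\delta$ has norm at most $R$ with probability tending to one. Define

$$X(\xi)=W(\delta\xi,0)/e_n,\qquad Y(\xi)=\eta^{-1}P_n[1_{\{q\le t_\alpha\}}\ell_\xi].$$

The linear functional $Y$ is centered and has norm $O_p(1)$. Since $\eta^2\log^2n=o(e_n)$, (4.5) shows that $X$ is asymptotically equicontinuous on bounded sets. It also shows that $W(\delta\xi,t)/e_n=X(\xi)+o_p(1)$, uniformly for bounded $\xi$ and $t=o(\delta)$.

Since $p^{1/2}\delta\to0$, we may expand the determinant in (4.1). For $w=\delta\xi$ and bounded $t$ this gives

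$$(\rho-p)/\sqrt{2p}=t+e_n\|\xi\|^2/\sqrt8+o(e_n).$$

Thus for each $\|\xi\|\le R$ there is a value

$$t=\hat t-e_n(\|\xi\|^2-\|\hat\xi\|^2)/\sqrt8+o(e_n)$$

for which $\mathcal E(\delta\xi,t)$ has smaller volume than the MVE. It therefore covers fewer observations. Apply Lemma 3.1(b), noting that $\delta^2=o(e_n)$. With $\kappa=\varphi(0)/\sqrt8=1/(4\sqrt\pi)$, we obtain

$$X(\hat\xi)-\kappa\|\hat\xi\|^2\ge\sup_{\|\xi\|\le R}\{X(\xi)-\kappa\|\xi\|^2\}-o_p(1). \tag{4.7}$$

(ii) *Gaussian approximation.* Fix $s\in\mathbb R$, and let $\Gamma$ be a centered Gaussian process with the covariance of $X+sY$. Consider any deterministic family of at most $e^{Cp^2}$ bounded points $\xi$, with deterministic offsets $c_\xi$. We claim that

$$\max_\xi\{X(\xi)+sY(\xi)+c_\xi\}=E\max_\xi\{\Gamma(\xi)+c_\xi\}+o_p(1). \tag{4.8}$$

We use Lindeberg's method, as in Chatterjee (2005). Write $X+sY=P_n\psi_\xi/e_n$. Here $\psi_\xi$ is a centered difference of indicators plus $s\delta^{1/2}1_{\{q\le t_\alpha\}}\ell_\xi$. The indicators differ with probability $O(\delta)$, and $\ell_\xi$ has exponential tails. Hence

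$$E\,|\psi_\xi|^k\exp(2|\psi_\xi|+2|\psi_{\tilde\xi}|)\le C\delta,\qquad k=2,3. \tag{4.9}$$

The same bound holds for a centered Gaussian process with the covariance of $\psi$.

Replace the maximum by $(Lp^2)^{-1}\log\sum_\xi\exp\{Lp^2(\cdot)\}$, at a cost of at most $C/L$. Observation $i$ enters the exponent as $\lambda\psi_\xi(z_i)$, where $\lambda=Lp/(n\delta)^{1/2}\to0$. Inserting it changes the logarithm by $\log\langle e^{\lambda\psi}\rangle$, where $\langle\cdot\rangle$ is an average over $\xi$ with weights independent of $z_i$.

Expand this change in $\lambda$. The expectations of the first two terms depend only on the covariance of $\psi$. By Jensen's inequality, the third derivative on $[0,1]$ is at most $8\langle|\psi|^3e^{|\psi|}\rangle\langle e^{|\psi|}\rangle$ in absolute value. By (4.9), replacing the $n$ summands by Gaussian ones therefore changes the expected smoothed maximum by at most $Cn\lambda^3\delta/(Lp^2)=CL\lambda\to0$.

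Also $|\log\langle e^{\lambda\psi}\rangle|\le\lambda\langle|\psi|e^{|\psi|}\rangle$. So the Efron–Stein inequality bounds the variance of the smoothed maximum by $Cn\lambda^2\delta/(Lp^2)^2=C/p^2$. Letting $L\to\infty$ proves (4.8).

(iii) *Evaluation of the maxima.* Call $(\Delta,0)$ *flat* if $\|\Delta\|_{op}\le2p^{-1/4}$. Suppose that $\xi$ and $\tilde\xi$ are bounded, and that $\xi-\tilde\xi$ is a difference of flat points. The central limit theorem for weighted sums of $\chi_1^2$ variables gives, uniformly,

$$E|\ell_{\xi-\tilde\xi}(z(t_n))|=(2/\pi)^{1/2}\|\xi-\tilde\xi\|+o(1).$$

By Hölder's inequality, the increments of $X$ and $Y$ have covariance $O(\delta^{1/4}/p^2)$. Since $ne_n^2=p^2\delta$, Lemma 3.1(d) yields

$$\frac{\|\xi-\tilde\xi\|}{\pi}-o(1)\le p^2E\{\Gamma(\xi)-\Gamma(\tilde\xi)\}^2\le\frac{\|\xi-\tilde\xi\|}{\pi}+s^2\|\xi-\tilde\xi\|^2+o(1). \tag{4.10}$$

We compare $\Gamma$ with multiples of $\mathbb B$ on the space of traceless symmetric matrices, whose dimension is $D\sim p^2/2$. The $o(1)$ terms do not affect the Sudakov–Fernique comparison. Indeed, adding independent normal variables of variance $o(p^{-2})$ changes an expected maximum over $e^{Cp^2}$ points by $o(1)$. Put $a_s=\gamma_*\{(2\pi)^{-1}+Rs^2\}^{1/2}$.

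For a lower bound, fix $r\in(0,R]$. The maximizer of $\mathbb B$ on the sphere of radius $r$ is uniformly distributed. Its operator norm is thus $O_p(p^{-1/2})$, so it is flat with probability tending to one. By Gaussian concentration and Dudley's bound, an $\varepsilon$-net of the flat part of the sphere attains the expected maximum in Lemma 4.3, up to a relative error that vanishes with $\varepsilon$. Hence (4.8) and (4.10), with $s=0$, give

$$\sup_{\|\xi\|=r}X(\xi)\ge a_0r^{1/2}-o_p(1). \tag{4.11}$$

For an upper bound, let $\xi=(\Delta,b)$ have norm at most $R$. Let $\Delta_1$ be the spectral part of $\Delta$ with eigenvalues at most $p^{-1/4}$ in absolute value. Put $\xi^\flat=((\Delta_1)_0,0)$ and $\xi^\sharp=\xi-\xi^\flat$. The matrix $\Delta-\Delta_1$ has rank at most $R^2p^{1/2}$, so $|\operatorname{tr}\Delta_1|\le R^2p^{1/4}$. It follows that $\xi^\flat$ is flat and

$$\|\xi\|^2=\|\xi^\flat\|^2+\|\xi^\sharp\|^2+o(1).$$

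By the rank bound, the possible values of $\xi^\sharp$ have an $\varepsilon$-net with $e^{o(p^2)}$ points.

For each multiple $r\le R$ of $\varepsilon$, take an $\varepsilon$-net of the flat points of norm $r$, and translate it by each point of the net for $\xi^\sharp$. By (4.10) and Lemma 4.3, the maximum of $\Gamma$ on any one translate has expectation at most $a_sr^{1/2}+o(1)$. There are $e^{o(p^2)}$ such maxima, and each is sub-Gaussian about its mean with variance factor $O(p^{-2})$. So the expected largest excess over $a_sr^{1/2}$ is at most $o(1)$. Apply (4.8), use equicontinuity, and let $\varepsilon\to0$. We obtain

$$\sup_{\|\xi\|\le R}\{X(\xi)+sY(\xi)-a_s\|\xi^\flat\|^{1/2}\}\le o_p(1). \tag{4.12}$$

(iv) *Conclusion.* The function $a_0r^{1/2}-\kappa r^2$ has a unique maximizer $r_*$. It satisfies $r_*^{3/2}=a_0/(4\kappa)=\gamma_*/\sqrt2$, so $r_*^2=3/2$. By (4.7), (4.11) and (4.12) with $s=0$,

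$$\|\hat\xi^\flat\|\to_pr_*,\qquad\|\hat\xi^\sharp\|\to_p0,\qquad X(\hat\xi)\to_pa_0r_*^{1/2}.$$

This proves the first two assertions. For general $s$, (4.12) now gives $sY(\hat\xi)\le Cs^2+o_p(1)$. Taking $s$ small and of either sign shows that $Y(\hat\xi)\to_p0$. Since $\hat b/\delta\to_p0$, this is the third assertion. □

The limit law now follows for the whole range of dimensions.

THEOREM 3. *Let the data be normal, with $p\to\infty$ and $\limsup p/n<1$. Under Condition M, for every slope,*

$$v_n^{-1/2}(U,T)\to_d(Z,Z),\qquad v_n=1+\frac{3\varphi(t_\alpha)^2}{\alpha}\Big(\frac n{p^4}\Big)^{1/3},$$

*where $Z\sim N(0,1)$. In particular, the ordinary confidence interval has its nominal limiting coverage if and only if $p^4/n\to\infty$. Its coverage tends to zero if $p^4/n\to0$.*

PROOF. By passing to subsequences, we may assume that one of three cases holds.

If $p^2/n\to\infty$, then $v_n\to1$. The rule is affine invariant and $|S|\ge h_0\ge p+(n-p)/2$, so Theorem 1(b) applies.

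In the other two cases Condition N holds. Enlarging the MVE leaves $\hat w$ unchanged. Since $\chi^2_{p,\alpha}/\chi^2_{p,1/2}=1+(2/p)^{1/2}(t_\alpha+o(1))$, Lemma 4.1 and (4.1) show that it changes $\hat t$ to $t_\alpha+o_p(1)$. So $|S|/n\to_p\alpha$, by (3.3).

If $p^4/n\to\infty$, Lemma 4.2 verifies Condition I with $\theta=o_p(\eta)$. The result follows from (3.4), (3.5) and Lemma 2.2.

If $p^4=O(n)$, Lemmas 4.2 and 4.4 verify Condition I. Put $H=G-\sqrt2\varphi(t_\alpha)\hat\Delta$. By (3.4) and Lemma 4.4,

$$\|H\|^2=(1+o_p(1))\{\alpha\eta^2+3\varphi(t_\alpha)^2\delta^2\}=(1+o_p(1))\,\alpha\eta^2v_n,$$

and $\|H\|_{op}=o_p(\|H\|)$. By (3.5),

$$v_n^{-1/2}U=-p\,u'Hv/\|H\|+o_p(1).$$

Lemma 2.2 and $\hat\sigma/\sigma\to_p1$ complete the proof. □

REMARK. The factor $v_n$ contains no unknown parameter. Multiplying the ordinary standard error by $v_n^{1/2}$ therefore gives asymptotically valid intervals throughout the range of Theorem 3. The assumption $p\to\infty$ is essential. For fixed $p$, the cube root theory of Davies (1992) and Lopuhaä (1999) applies instead.
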